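# Do a benchmark's questions share its skills? Sharp limits on what Sloth scaling laws say about pass@k

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sloth scaling law of Maia Polo et al. uses latent skills at two levels. A benchmark score is modeled as a function of one linear combination of skills. To forecast repeated sampling, each question also receives its own logistic regression on the skills. Since a score is an average over questions, the two models constrain each other, and we determine by how much. An exact benchmark-level fit forces all questions to use the same mix of skills, so that pass@$k$ curves never cross. This conclusion is extremely unstable. If the fit has error $\epsilon$ and $L=\log\log(1/\epsilon)$, the largest possible heterogeneity of the questions is $(1-\|\lambda\|^2+o(1))/(4L)$, where $\lambda$ is the benchmark's loading vector. The largest margin by which pass@$k$ can overturn Sloth's ranking has order
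$$\min\Big\{\frac kL,\ \frac{\log k}{L}\log\Big(1+\frac{L}{\log k}\Big)\Big\},$$
uniformly in $k\ge2$. Fixing a logistic link improves the heterogeneity bound to a power of $1/\log(1/\epsilon)$, whose exponent we find. A fit that extends down to near-zero scores gives a bound polynomial in $\epsilon$.

## 1 Introduction

Sloth (Maia Polo et al., 2025) describes a large language model (LLM) by a vector $\theta\in\mathbb R^d$ of skills, determined by its family, size and training tokens. Its score on a benchmark is modeled as $g(\lambda^\top\theta)$, where the link $g$ is either logistic or learned. The loadings $\lambda$ are interpreted as the skills the benchmark requires. To predict pass@$k$, the probability that at least one of $k$ samples is correct, the authors go one level down and fit a logistic regression on $\theta$ for each question.

An average of logistic regressions is usually not a function of one linear index. We therefore ask: *if a benchmark obeys Sloth, what must be true of its questions?* The answer determines whether $\lambda$ describes individual questions or only their average. It also determines whether an LLM that Sloth ranks lower can win once several samples are allowed.

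Our contributions are:

- We find the largest heterogeneity among questions that is compatible with a fit of error $\epsilon$, including its leading constant (Theorem 3.1). It is attained by benchmarks in which every question tests a single skill.
- We find the largest pass@$k$ reversal compatible with such a fit, up to constants and for all $k$ simultaneously (Theorem 3.3).
- We give two conditions under which the fit says much more: a fixed logistic link (Theorem 3.4), and a smaller LLM whose score is near zero (Theorem 4.1).

### 1.1 Related work

**Scaling laws for benchmarks and repeated sampling:** Cai et al. (2025) develop estimation theory for a random-effects version of Sloth at the benchmark level. Truong et al. (2026) work at the question level with a scalar ability, in which case the score automatically depends on one index. Brown et al. (2024) document the growth of pass@$k$ with $k$. Yue et al. (2025) observe that the pass@$k$ curves of base and reinforcement-trained LLMs cross.

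**Multidimensional item response theory:** Reckase et al. (1988) show that questions measuring the same composite of skills form a unidimensional test. Zhang and Stout (1999) study the composite that a heterogeneous test measures best, and detect heterogeneity from question-level covariances. We prove a quantitative converse of the first result that uses only the expected total score.

**Random coefficients and analytic continuation:** Our question-level model is a random-coefficients logit. Fox et al. (2012) identify such models from derivatives at a point, and our exact case (Corollary 3.2) is in that spirit. Gaillac and Gautier (2022) obtain rates for smooth coefficient densities in linear models with regressors of limited variation. Li et al. (2026) study nonparametric estimation of mixtures of logistic regressions. We assume no smoothness of the mixing distribution and allow arbitrary intercepts, so that this distribution is not itself identified (Lemma B.2).

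The double logarithm in our upper bounds comes from the classical loss of accuracy of analytic continuation along a strip (Trefethen, 2020, Theorem 4.1). The polynomial moment conditions we use resemble those for the Radon transform (Ludwig, 1966). We know of no earlier bound on question heterogeneity or pass@$k$ reversal in terms of the benchmark-level fit.

## 2 Scaling laws for benchmarks and their questions

### 2.1 Problem statement

Let $\sigma(z)=1/(1+e^{-z})$. A *question* is a pair $(a,b)\in\mathbb R^d\times\mathbb R$. An LLM with skills $\theta$ answers it correctly with probability $p(\theta)=\sigma(a^\top\theta+b)$. A *benchmark* is a probability measure $\nu$ on questions, and $\mathbb E$ denotes expectation under $\nu$. As in Section 4.5 of Maia Polo et al. (2025), its pass@$k$ is
$$P_k(\theta)=\mathbb E\big[1-(1-p(\theta))^k\big].$$

Fix $d\ge2$, a window of skills $\Theta=[-R,R]^d$ with $R>0$, and a loading vector $\lambda$.

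**Assumption 2.1.** Every question has $a\ge0$ and $\mathbf 1^\top a\le1$. The vector $\lambda$ is nonnegative, sums to one, and has at least two positive entries.

Sloth's skills are defined only up to an invertible linear map. After such a map, the assumption covers any bounded set of loadings in a closed pointed convex cone containing $\lambda$. Some sign condition is needed, since the questions $(a,b)$ and $(-a,-b)$ always average to $1/2$. The intercepts $b$ are unrestricted.

Let $\mathcal S(\epsilon)$ be the set of benchmarks satisfying Assumption 2.1 for which some nondecreasing $g:\mathbb R\to[0,1]$ gives
$$|P_1(\theta)-g(\lambda^\top\theta)|\le\epsilon\qquad\text{for all }\theta\in\Theta.\tag{1}$$
These are the benchmarks that Sloth with a learned link fits to within $\epsilon$. Throughout,
$$L=\log\log(1/\epsilon).$$

### 2.2 Heterogeneity and reversal

Write $\rho=\mathbf 1^\top a$ for the *discrimination* of a question and $\bar a=a/\rho$ for its *skill mix*, with $\bar a=\lambda$ when $a=0$. The *heterogeneity* of a benchmark at $\theta$ is
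$$H(\theta)=\mathbb E\big[\rho\,p(\theta)(1-p(\theta))\,\|\bar a-\lambda\|^2\big],$$
where $\|\cdot\|$ is the Euclidean norm. The weight $\rho p(1-p)$ is the rate at which a question's success probability grows when all skills grow together. It discounts questions that are far too easy or too hard.

The *reversal* at $k$ samples is
$$\Gamma_k=\sup\big\{P_k(\theta)-P_k(\theta'):\ \theta,\theta'\in\Theta,\ \lambda^\top\theta\le\lambda^\top\theta'\big\}.$$
This is the largest pass@$k$ advantage of an LLM over one that Sloth ranks at least as high.

## 3 What a Sloth fit implies about the questions

### 3.1 Heterogeneity

**Theorem 3.1.** As $\epsilon\to0$,
$$\sup_{\nu\in\mathcal S(\epsilon)}\ \sup_{\theta\in\Theta}H(\theta)=\frac{1-\|\lambda\|^2+o(1)}{4\log\log(1/\epsilon)}.$$
The lower bound is attained by benchmarks in which every $a$ is a standard basis vector.

**Corollary 3.2.** If (1) holds with $\epsilon=0$, then $a=\rho\lambda$ almost surely. Every $P_k$ is then a nondecreasing function of $\lambda^\top\theta$ on all of $\mathbb R^d$, so the pass@$k$ curves of two LLMs never cross.

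*Proof.* The benchmark lies in $\mathcal S(\epsilon)$ for every $\epsilon>0$, so $H(0)=0$. The weight in $H$ is positive whenever $a\ne0$. ∎

The idea of the upper bound is as follows. Along a level set of $\lambda^\top\theta$, the score has almost no curvature. That curvature is the derivative of the heterogeneity in the direction $\mathbf 1$, so $H$ is nearly constant in this direction. By analyticity, it stays nearly constant over a segment of length about $4L$. On that segment, $H$ is at most $1-\|\lambda\|^2$ times the slope of the score, and the score can rise by at most one in total.

### 3.2 Reversals under repeated sampling

Define
$$\Psi_k=\min\Big\{\frac kL,\ \frac{\log k}{L}\log\Big(1+\frac L{\log k}\Big)\Big\}.$$

**Theorem 3.3.** There are $c,C,\epsilon_0>0$, depending only on $d,R,\lambda$, such that for all $0<\epsilon\le\epsilon_0$ and all $k\ge2$,
$$c\,\Psi_k\le\sup_{\nu\in\mathcal S(\epsilon)}\Gamma_k\le C\,\Psi_k.$$

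With only two samples, the reversal can already have order $1/\log\log(1/\epsilon)$. More generally, the worst-case reversal tends to zero if and only if $k=(\log(1/\epsilon))^{o(1)}$. A fit accurate to $D$ decimal digits therefore permits a reversal of constant size at $k=D$.

For fixed $k$, Theorem 3.1 and the Cauchy–Schwarz inequality give only $L^{-1/2}$. The sharp bound uses moments of the skill mix up to order comparable to $L$.

### 3.3 Fixed versus learned links

The basic version of Sloth fixes a logistic link. Given $\beta\in(0,1)$ and $b_0\in\mathbb R$, let $\mathcal S_\beta(\epsilon)$ be the set of benchmarks for which (1) holds with $g(x)=\sigma(\beta x+b_0)$. The condition $\beta<1$ says that the benchmark curve is flatter than the steepest permitted question.

**Theorem 3.4.** As $\epsilon\to0$,
$$\sup_{\nu\in\mathcal S_\beta(\epsilon)}\ \sup_{\theta\in\Theta}H(\theta)=\big(\log(1/\epsilon)\big)^{-2\beta+o(1)}.$$
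Moreover, $\Gamma_k\le\sqrt k\,(\log(1/\epsilon))^{-\beta+o(1)}$, uniformly over $k$ and $\nu\in\mathcal S_\beta(\epsilon)$.

At equal error, a logistic fit is thus stronger evidence that the questions share a skill mix than a fit with an unspecified link.

## 4 The bounds in practice

### 4.1 Interpreting the loadings

The instability is visible at ordinary precision. Take two skills, and let half of the questions test only the first and half only the second, all with discrimination one. In both halves, give $b$ a density proportional to
$$1-\mathrm{Le}_{10}(\tanh(b/2)),$$
where $\mathrm{Le}_n$ is the Legendre polynomial of degree $n$. Lemma B.1 shows that, on $[-2,2]^2$, the score is within $10^{-4}$ of an affine function of $\theta_1+\theta_2$. The score ranges from about 33% to about 67%. Sloth fits this benchmark almost perfectly with $\lambda=(1/2,1/2)$, although no question uses both skills.

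Replacing every $a$ by $\lambda$ in the extremal benchmark of Theorem 3.1 changes its scores on $\Theta$ by at most $2\epsilon$. Suppose we score $N$ LLMs of known skills in $\Theta$, with independent Gaussian noise of fixed variance. The Kullback–Leibler divergence between the two benchmarks is then $O(N\epsilon^2)$. Detecting heterogeneity $H$ from scores alone can therefore require a number of LLMs that is doubly exponential in $1/H$.

### 4.2 Using LLMs with near-zero scores

The extremal benchmarks of Theorem 3.1 have scores bounded away from zero on the window. A fit that reaches near-zero scores gives a stronger, nonasymptotic conclusion.

**Theorem 4.1.** Let Assumption 2.1 hold. Take $\theta\in\mathbb R^d$, $X>0$, and $w$ with $\lambda^\top w=0$ and $\|w\|_\infty\le1$. Suppose the inequality in (1) holds at the points $\theta-x\mathbf 1+jw$, for all $0\le x\le X$ and $j\in\{-1,0,1\}$. Then, for every $k$,
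$$|P_k(\theta+w)-P_k(\theta)|\le\sqrt{k\,\big(P_1(\theta-X\mathbf 1)+2X\epsilon\big)}.$$

At a fixed token count, Sloth's skills are affine in log model size. If they all increase with size, they can be rescaled so that this path has direction $\mathbf 1$. The point $\theta-X\mathbf 1$ is then a smaller LLM of the same family. If that LLM almost always fails and the fit holds along the way, the pass@$k$ of the larger LLM is close to that of its tied neighbor.

## 5 Conclusion

The benchmark-level and question-level forms of Sloth agree exactly only when all questions share one skill mix. Approximate agreement is much weaker, and we have determined the sharp rates at which it limits heterogeneity and pass@$k$ reversals. The results support question-level modeling for forecasts of repeated sampling, since even a very accurate benchmark-level law need not preserve rankings as $k$ grows.

**Limitations.** We assume exactly logistic questions and a uniform fit on a continuum of skills. These assumptions strengthen the lower bounds but idealize the upper bounds. Our results are worst-case statements and do not measure the heterogeneity of real benchmarks. The lower bounds carry over to finite, equally weighted benchmarks by sampling questions from the constructions at error $\epsilon/2$, but we do not optimize the number of questions. We do not know whether the reversal bounds in Theorems 3.4 and 4.1 are sharp.

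## A Consequences of a good fit

Constants $c,C$ may change from line to line. They never depend on $\epsilon$, $k$ or $\nu$. Differentiation under $\mathbb E$ is justified because $a$ and every derivative of $\sigma$ are bounded.

### A.1 Moments of the skill mix

Call $w$ *tangent* if $\lambda^\top w=0$ and $\|w\|_\infty\le1$. Given a base point $\theta$ and a tangent $w$, put
$$z=a^\top\theta+b,\qquad \tau=w^\top\bar a\in[-1,1],\qquad f(x)=\rho\,\sigma'(z+\rho x),\qquad M_m(x)=\mathbb E[\tau^mf(x)].$$
Then $0\le f\le1/4$ and $\int_{\mathbb R} f\le1$. Since $a^\top w=\rho\tau$,
$$\partial_{\mathbf 1}P_1(\theta+x\mathbf 1)=M_0(x),\qquad \partial_w^mP_1(\theta+x\mathbf 1)=M_m^{(m-1)}(x)\quad(m\ge1).\tag{2}$$

Let $F_k=1-(1-\sigma)^k$ and $\psi_k=F_k'=k\sigma(1-\sigma)^k$. Then
$$\partial_wP_k(\theta)=\mathbb E[\tau\rho\,\psi_k(z)],\qquad |\partial_wP_k(\theta)|\le\tfrac12\sqrt{kM_2(0)}.\tag{3}$$
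The inequality is Cauchy–Schwarz, using $\rho\le1$ and $kp(1-p)^{2k-1}\le1/4$.

### A.2 Extending the fit beyond the window

**Lemma A.1.** Fix $\delta\in(0,1]$, and set $r=\pi\delta/16$ and $\eta=\exp(-e^{\delta L/8})$. Let $D$ be holomorphic on $\{\zeta\in\mathbb C^d:\|\operatorname{Im}\zeta\|_\infty<\pi\}$. Suppose that $|D(\zeta)|\le2/\cos(\|\operatorname{Im}\zeta\|_\infty/2)$ there, and that $|D|\le2\epsilon$ on $\Theta$. If $\epsilon$ is small enough in terms of $\delta,d,R$, then
$$|D(\theta+x\mathbf 1+\zeta)|\le\eta$$
for all $\theta\in\Theta$, real $|x|\le(2-\delta)L$, and complex $\|\zeta\|_\infty\le r$.

*Proof.* Put $h=\pi(1-\delta/4)$, so that $h+2r<\pi$, and put $B=2/\cos((h+2r)/2)$. The rectangle
$$E=\{u:|\operatorname{Re}u|\le R+r,\ |\operatorname{Im}u|\le h+r\}$$
is a compact subset of the strip $|\operatorname{Im}u|<h+2r$. By the two-constants theorem, there is $\gamma\in(0,1)$ such that every holomorphic $\varphi$ bounded by one on this strip satisfies $\sup_E|\varphi|\le(\sup_{[-R,R]}|\varphi|)^\gamma$. Applying this to one coordinate at a time gives $|D|/B\le\epsilon^{\gamma^d}$ on $E^d$.

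Now take $\varphi(u)=D(\theta+\zeta+u\mathbf 1)/B$ on the half-strip $\operatorname{Re}u\ge0$, $|\operatorname{Im}u|\le h$. It is bounded by one, and by $\epsilon^{\gamma^d}$ on the vertical side. Hence
$$\log|\varphi(u)|+\gamma^de^L\operatorname{Re}e^{-\pi u/(2h)}$$
is subharmonic, bounded above, and nonpositive on the boundary. By the Phragmén–Lindelöf principle it is nonpositive everywhere.

For $0\le x\le(2-\delta)L$ we have $\pi x/(2h)\le(1-\delta/4)L$. Thus $|D(\theta+x\mathbf 1+\zeta)|\le B\exp(-\gamma^de^{\delta L/4})$, which is at most $\eta$ for large $L$. Negative $x$ is symmetric. ∎

For $|\operatorname{Im}u|<\pi$ we have $|1+e^{-u}|\ge\cos(\operatorname{Im}u/2)$. So for $\nu\in\mathcal S(\epsilon)$, the lemma applies to
$$D(\zeta)=P_1(\zeta)-P_1\big((\lambda^\top\zeta)\mathbf 1\big).$$
The bound $|D|\le2\epsilon$ on $\Theta$ holds because $(\lambda^\top\theta)\mathbf 1$ lies in $\Theta$ and has the same index as $\theta$. The second term of $D$ is constant in tangent directions. Cauchy's estimate and (2) therefore give
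$$|M_m^{(m-1)}(x)|\le m!\,r^{-m}\eta\qquad\big(m\ge1,\ \theta\in\Theta,\ |x|\le(2-\delta)L\big).\tag{4}$$

### A.3 The first absolute moment

**Lemma A.2.** For small $\epsilon$, every $\nu\in\mathcal S(\epsilon)$, every $\theta\in\Theta$ and every tangent $w$,
$$\mathbb E[|\tau|f(x)]\le C/L\qquad\text{for }|x|\le L/2.$$

*Proof.* *Step 1: a polynomial majorant of $|\tau|$.* Let $n$ range over the powers $1,3,9,\dots$ not exceeding $L$, and set
$$\phi_n(\tau)=\frac{T_n(\tau)^4}{n^2\tau^2},$$
where $T_n$ is the Chebyshev polynomial. Since $n$ is odd, $\phi_n$ is an even polynomial of degree $4n-2$ with no constant term. The recurrence for $T_n$ shows that the absolute values of the coefficients of $\phi_n$ sum to at most $3^{4n}$.

On $[-1,1]$ we have $|T_n(\tau)|=|\sin(n\arcsin\tau)|\le\min\{1,n|\tau|\}$. Hence
$$0\le\phi_n(\tau)\le\min\{(n\tau)^2,(n\tau)^{-2}\},\qquad \sum_n\phi_n(\tau)\le9/4.\tag{5}$$
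If $1/3\le n|\tau|\le1$, then $n\arcsin|\tau|\in[1/3,\pi/2]$, so $\phi_n(\tau)\ge c_0:=\sin^4(1/3)$. Such an $n$ exists whenever $|\tau|\ge1/L$. Therefore
$$|\tau|\le\frac1L+\frac1{c_0}\sum_n\frac{\phi_n(\tau)}n.\tag{6}$$

*Step 2: the moments are nearly polynomials.* Use (4) with $\delta=1$. For $2\le m\le4L$, Taylor's theorem shows that $M_m$ is within $4(L/r)^{4L}\eta$ of a polynomial of degree at most $m-2$ on $[-L,L]$. The nonnegative function $G_n(x)=\mathbb E[\phi_n(\tau)f(x)]$ is therefore within
$$\eta'=4(3L/r)^{4L}\exp(-e^{L/8})$$
of a polynomial of degree less than $4n$ on $[-L,L]$. For large $L$ we have $\eta'\le L^{-2}$.

*Step 3: from integrals to values.* A polynomial $q$ of degree less than $N$, with $N\ge2$, satisfies
$$\max_{|x|\le L/2}|q(x)|\le\frac NL\int_{-L}^L|q|.$$
Indeed, $q(L\cos y)\sin y$ is a trigonometric polynomial of degree at most $N$. Convolving with the Dirichlet kernel bounds it by $\frac{2N+1}{\pi L}\int_{-L}^L|q|$, and $|\sin y|\ge\sqrt3/2$ when $|\cos y|\le1/2$.

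Since $\int_{\mathbb R} G_n\le\mathbb E\phi_n(\tau)$, we obtain for $|x|\le L/2$
$$\frac{G_n(x)}n\le\frac4L\,\mathbb E\phi_n(\tau)+9\eta'.$$
Multiply (6) by $f(x)$, take expectations, and sum this bound over the at most $L$ values of $n$. The claim follows from (5). ∎

## B Building benchmarks with linear scores

We use the identity
$$\sigma(x+b)-\sigma(b)=\sigma'(b)\,\Phi_x(\sigma(b)),\qquad \Phi_x(p)=\frac{2t}{1+(2p-1)t},\quad t=\tanh(x/2),\tag{7}$$
which follows from the addition formula for $\tanh$. Note that $\int_0^1\Phi_x(p)\,dp=x$.

Let $h_n=\sum_{j=1}^n1/j$. For even $n\ge2$, define
$$u_n(b)=1-\mathrm{Le}_n(\tanh(b/2)),\qquad U_n(x)=\int_{\mathbb R}\sigma(x+b)u_n(b)\,db.$$

**Lemma B.1.** We have $0\le u_n(b)\le2\min\{1,n^2e^{-|b|}\}$, $\int u_n=4h_n$, $U_n'(0)=1$, and
$$|U_n(x)-2h_n-x|\le|x|\tanh^n(|x|/4).$$

*Proof.* On $[-1,1]$ we have $|\mathrm{Le}_n|\le1$, $|\mathrm{Le}_n'|\le n^2$ and $\mathrm{Le}_n(\pm1)=1$. Together with $1-|\tanh(b/2)|\le2e^{-|b|}$, these give the first claim.

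The Christoffel–Darboux formula gives
$$\frac{\mathrm{Le}_{j-1}(y)-\mathrm{Le}_j(y)}{1-y}=\frac1j\sum_{i<j}(2i+1)\mathrm{Le}_i(y),$$
whose integral over $[-1,1]$ is $2/j$. Substituting $y=\tanh(b/2)$ and telescoping,
$$\int u_n=\int_{-1}^1(1-\mathrm{Le}_n(y))\Big(\frac1{1-y}+\frac1{1+y}\Big)dy=4h_n.$$
Since $u_n$ is even, $U_n-2h_n$ is odd. Also $U_n'(0)=\frac12\int_{-1}^1(1-\mathrm{Le}_n)=1$.

For $x>0$, (7) gives $U_n(x)-2h_n=x-2Q_n(\coth(x/2))$, where for $\xi>1$
$$Q_n(\xi)=\frac12\int_{-1}^1\frac{\mathrm{Le}_n(y)}{\xi-y}\,dy=\int_0^\infty\big(\xi+\sqrt{\xi^2-1}\cosh y\big)^{-n-1}dy.$$
These are the two classical formulas for the Legendre function of the second kind (Whittaker and Watson, 1927, Chapter XV). The second gives $0\le Q_n\le(\xi+\sqrt{\xi^2-1})^{-n}Q_0$. At $\xi=\coth(x/2)$ we have $\xi+\sqrt{\xi^2-1}=\coth(x/4)$ and $2Q_0=x$. ∎

From now on, $n$ is the smallest positive even integer with $R\tanh^n(R/4)\le\epsilon$. Thus
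$$n\asymp\log(1/\epsilon),\qquad h_n=L+O(1),\qquad |U_n(x)-2h_n-x|\le\epsilon\ \text{ on }[-R,R].\tag{8}$$

The next lemma is classical; $v_\rho$ is the density of Cole and Cole (1941). It shows that, for pass@1, a shallow question is equivalent to a mixture of steep ones.

**Lemma B.2.** For $0<\rho<1$, the function
$$v_\rho(y)=\frac{\sin\pi\rho}{2\pi(\cosh\rho y+\cos\pi\rho)}$$
is a probability density, and
$$\sigma(\rho x+b_0)=\int\sigma(x+b)\,v_\rho(b-b_0/\rho)\,db.$$
If $\rho\le1/2$, then $v_\rho(y)\le\rho e^{-\rho|y|}$.

*Proof.* For $0<\alpha<\pi$,
$$\int_0^\infty\frac{\cos\xi y}{\cosh y+\cos\alpha}\,dy=\frac{\pi\sinh\alpha\xi}{\sin\alpha\,\sinh\pi\xi}$$
(Gradshteyn and Ryzhik, 2007, 3.983). So $v_\rho$ has Fourier transform $\sinh(\pi\xi)/(\rho\sinh(\pi\xi/\rho))$. A standard logistic variable $Y$ has characteristic function $\pi\xi/\sinh\pi\xi$. Thus $Y/\rho$ has the law of $Y$ plus an independent variable with the even density $v_\rho$, which gives the identity. The last bound follows from $\cos\pi\rho\ge0$ and $\sin\pi\rho\le\pi\rho$. ∎

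**Lemma B.3.** Let $W:(0,1)\to[1/2,1]$ be measurable. Let $p_i\in(0,1)$ and $\omega_i>0$ be the nodes and weights of its $m$-point Gauss rule, so that $\sum_i\omega_iq(p_i)=\int_0^1qW$ whenever $\deg q\le2m-1$. Then
$$\sum_i\frac{\omega_i}{p_i(1-p_i)}\le12\log(1+2m^2).$$

*Proof.* Let $q$, of degree at most $m-1$, interpolate $1/p$ at the nodes. Then
$$S:=\sum_i\frac{\omega_i}{p_i}=\int qW=\int pq^2W.$$
Expanding in Legendre polynomials gives $\sup_{[0,1]}q^2\le m^2\int q^2$. With $\alpha=1/(2m^2)$, at least half of $\int q^2$ therefore comes from $[\alpha,1]$, and so $\alpha\int q^2\le2\int pq^2$. By Cauchy–Schwarz,
$$S^2\le\int_0^1\frac{dp}{p+\alpha}\int_0^1(p+\alpha)q^2\le\log(1+2m^2)\cdot3\int_0^1pq^2\le6S\log(1+2m^2).$$
Add the symmetric bound for $\sum_i\omega_i/(1-p_i)$. ∎

## C Proofs for heterogeneity

### C.1 Proof of Theorem 3.1

*Upper bound.* Fix $\delta\in(0,1]$ and $\theta\in\Theta$. The vectors $w_j=e_j-\lambda_j\mathbf 1$ are tangent, and the corresponding variables are $\tau_j=\bar a_j-\lambda_j$. Therefore
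$$H(\theta+x\mathbf 1)=\sum_j\mathbb E[\tau_j^2f(x)].$$
By (4) with $m=2$, this differs from $H(\theta)$ by $O(L\eta)$ when $|x|\le(2-\delta)L$. Since $\|\bar a\|\le1$,
$$\|\bar a-\lambda\|^2\le1-\|\lambda\|^2-2\sum_j\lambda_j\tau_j.$$
By (4) with $m=1$, the last term contributes $O(\eta)$. Hence
$$H(\theta)\le(1-\|\lambda\|^2)M_0(x)+O(L\eta)\qquad\text{for }|x|\le(2-\delta)L,\tag{9}$$
with an implied constant depending only on $d$ and $\delta$. Averaging over $x$ and using $\int M_0\le1$ gives
$$H(\theta)\le\frac{1-\|\lambda\|^2}{2(2-\delta)L}+O(L\eta).$$
As $L^2\eta\to0$ and $\delta$ is arbitrary, the upper bound follows.

*Lower bound.* Draw $a=e_j$ with probability $\lambda_j$, and independently draw $b$ with density $u_n/(4h_n)$. Then
$$P_1(\theta)=\frac1{4h_n}\sum_j\lambda_jU_n(\theta_j).$$
By (8), condition (1) holds with $g(x)=\frac12+\frac x{4h_n}$, clipped to $[0,1]$. Finally,
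$$H(0)=\frac{U_n'(0)}{4h_n}\sum_j\lambda_j\|e_j-\lambda\|^2=\frac{1-\|\lambda\|^2}{4L+O(1)}.\qquad∎$$

### C.2 Proof of Theorem 3.4

Constants here may also depend on $\beta$ and $b_0$.

*Upper bound.* Apply Lemma A.1 to $D(\zeta)=P_1(\zeta)-\sigma(\beta\lambda^\top\zeta+b_0)$. At $x=(2-\delta)L$, Cauchy's estimate in the direction $\mathbf 1$ gives
$$M_0(x)\le\beta\sigma'\big(\beta(\lambda^\top\theta+x)+b_0\big)+\eta/r\le Ce^{-\beta(2-\delta)L}$$
for small $\epsilon$. Insert this in (9), and then let $\delta$ be arbitrarily small.

*Lower bound.* Let $v(b)=v_\beta(b-b_0/\beta)$, so that $v(b)\ge c\,e^{-\beta|b|}$ for some $c\in(0,1)$. By Lemma B.1, $u_n(b)\le2n^{2\beta}e^{-\beta|b|}$. With $\kappa=c\,n^{-2\beta}/2$, the measure
$$\nu=\delta_\lambda\otimes(v-\kappa u_n)\,db+\kappa\sum_j\lambda_j\,\delta_{e_j}\otimes u_n\,db$$
is nonnegative and has mass one. Lemma B.2 gives
$$P_1(\theta)=\sigma(\beta\lambda^\top\theta+b_0)+\kappa\Big(\sum_j\lambda_jU_n(\theta_j)-U_n(\lambda^\top\theta)\Big).$$
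By (8), the last term is at most $2\kappa\epsilon\le\epsilon$ in absolute value on $\Theta$. Also
$$H(0)=\kappa(1-\|\lambda\|^2)\asymp(\log(1/\epsilon))^{-2\beta}.$$

*Reversal.* In the definition of $\Gamma_k$, we may move $\theta$ toward $R\mathbf 1$ until $\lambda^\top\theta=\lambda^\top\theta'$, because this does not decrease $P_k(\theta)$. Then $(\theta-\theta')/(2R)$ is tangent. So every benchmark satisfies
$$\Gamma_k\le2R\sup\big\{|\partial_wP_k(\theta)|:\ \theta\in\Theta,\ w\text{ tangent}\big\}.\tag{10}$$
Since $\tau=w^\top(\bar a-\lambda)$, we have $M_2(0)\le d\,H(\theta)$. The reversal bound follows from (3). ∎

## D Proof of Theorem 3.3

Write $K=\log k$.

### D.1 Upper bound

By (10), it suffices to bound $|\partial_wP_k(\theta)|\le\mathbb E[|\tau|\rho\psi_k(z)]$. Since $\rho\psi_k(z)\le kf(0)$, Lemma A.2 gives the bound $Ck/L$.

For the second bound, put $y=ke^z$. For $k\ge2$,
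$$\psi_k(z)=\frac y{(1+y/k)^{k+1}}\le\frac y{(1+y/2)^2}\le4\sigma'(z+K)\le1.$$
Questions with $\rho<2(K+1)/L$ therefore contribute at most $2(K+1)/L$.

For any other question, the interval $[K/\rho,(K+1)/\rho]$ lies in $[K,L/2]$. On this interval $f(x)\ge e^{-1}\rho\sigma'(z+K)$, because $|(\log\sigma')'|\le1$. Its measure under $dx/x$ is at least $1/(K+1)$. Hence
$$\rho\psi_k(z)\le4e(K+1)\int_K^{L/2}f(x)\,\frac{dx}x.$$
Multiplying by $|\tau|$ and applying Lemma A.2 gives
$$|\partial_wP_k(\theta)|\le\frac{C(K+1)}L\Big(1+\log_+\frac L{2K}\Big).$$
For $\log2\le K\le L$, this is at most $C\frac KL\log(1+L/K)$. For $K>L$, use $\Gamma_k\le1$ and $\frac KL\log(1+L/K)\ge\log2$.

### D.2 Lower bound

We construct two sets of one-skill questions whose pass@1 curves have the same slope and whose pass@$k$ curves do not. We then assign them to different skills.

*The two sets.* Let $\mu$ be a measure on $(0,1/2]$, of mass at most $L/2$, such that
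$$v(b):=\int v_\rho(b+K/\rho)\,d\mu(\rho)\le\tfrac12\qquad\text{for all }b.\tag{11}$$
We choose $\mu$ below. Let $(p_i,\omega_i)$ be the $m$-point Gauss rule for $W(p)=1-v(\sigma^{-1}(p))$. For $j\in\{1,k\}$, put
$$A_j(x)=\int F_j(\rho x-K)\,d\mu(\rho)+\sum_i\frac{\omega_i}{p_i(1-p_i)}F_j\big(x+\sigma^{-1}(p_i)\big),$$
$$B_j(x)=\int F_j(x+b)\,u_n(b)\,db.$$
These are the unnormalized pass@$j$ curves of two positive measures on one-skill questions.

By Lemma B.2 and (7),
$$A_1(x)-A_1(0)=x+\sum_i\omega_i\Phi_x(p_i)-\int_0^1\Phi_xW.$$
Expanding $\Phi_x$ as a geometric series bounds the quadrature error by $4|t|^{2m+1}/(1-|t|)$. Choose $m\asymp\log(1/\epsilon)$ so that this is at most $\epsilon$ for $|x|\le R$. Together with (8), this shows that $A_1(x)-A_1(0)$ and $B_1(x)-B_1(0)$ are both within $\epsilon$ of $x$ on $[-R,R]$.

By Lemmas B.1 and B.3, both measures have mass at most $Z=25L$ for small $\epsilon$.

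*The benchmark.* Order the skills so that $\lambda_1,\lambda_2>0$. Put the first measure on skill 1 with weight $\lambda_1/Z$. Put the second on each skill $i\ge2$ with weight $\lambda_i/Z$. Give the remaining mass to the question $(0,0)$. Then
$$P_j(\theta)=\text{const}+\frac1Z\Big(\lambda_1A_j(\theta_1)+\sum_{i\ge2}\lambda_iB_j(\theta_i)\Big),$$
so the benchmark lies in $\mathcal S(\epsilon)$, with a clipped affine link. The points $\lambda_2Re_1$ and $\lambda_1Re_2$ have the same index. Comparing them gives
$$\Gamma_k\ge\frac{\lambda_1\lambda_2R}{25L}\Big(\inf_{[0,R]}A_k'-\sup_{[0,R]}B_k'\Big).\tag{12}$$

Set $c_1=\exp(-2e^R)$ and $k_0=64/c_1$.

*Case $k\ge k_0$.* Let $\ell=\min\{k/K,\log(1+L/K)\}$, so that $K\ell=L\Psi_k$. Take
$$d\mu(\rho)=\frac K{16}\,\frac{d\rho}{\rho^2}\qquad\text{on }[e^{-\ell}/2,\,1/2].$$
Its mass is $K(e^\ell-1)/8\le L/8$. By Lemma B.2,
$$16\,v(b)\le\int_{e^{-\ell}/2}^{1/2}Ke^{-|K+\rho b|}\,\frac{d\rho}\rho.$$
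The part of the integral where $-\rho b\le1$ is at most $eKe^{-K}\ell\le e$. On the rest, substitute $y=-\rho b>1$ and use $K/y\le1+|K-y|$. This part is at most $\int_{\mathbb R}(1+|y|)e^{-|y|}dy=4$. So (11) holds.

For $0\le y\le R$ we have $\psi_k(y-K)=e^y(1+e^y/k)^{-k-1}\ge c_1$. Therefore, on $[0,R]$,
$$A_k'\ge c_1\int\rho\,d\mu=\frac{c_1L\Psi_k}{16},\qquad B_k'\le2\int_{\mathbb R}\psi_k=2.$$
The function $K\log(1+L/K)$ increases in $K$, and its value at $K=\log2$ tends to infinity with $L$. For small $\epsilon$ we thus have $L\Psi_k\ge k_0$ simultaneously for all $k\ge k_0$. The difference in (12) is then at least $c_1L\Psi_k/32$, as required.

*Case $2\le k<k_0$.* There are finitely many such $k$, so we may fix one and let $\epsilon\to0$. Take $\mu=\frac L2\delta_{1/L}$. Lemma B.2 gives (11), and its explicit formula gives $v(b)\to\sigma'(K)/2$ for every $b$. Define
$$\chi_x(p)=\frac{\psi_k(x+\sigma^{-1}(p))}{p(1-p)}=\frac{ke^x(1-p)^{k-1}}{(1-p+pe^x)^{k+1}}.$$
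This function is continuous on $[0,R]\times[0,1]$, and $\int_0^1\chi_x=1$. We have
$$A_k'(x)=\tfrac12\psi_k(x/L-K)+\sum_i\omega_i\chi_x(p_i),\qquad B_k'(x)=\int_0^1\chi_x(p)\big(1-\mathrm{Le}_n(2p-1)\big)dp.$$
Approximate $\chi$ uniformly by polynomials. Since $m,n\to\infty$, exactness of the Gauss rule, orthogonality and dominated convergence give, uniformly on $[0,R]$,
$$A_k'\to1+\tfrac12\big(\psi_k(-K)-\sigma'(K)\big),\qquad B_k'\to1.$$
Finally,
$$\frac{\psi_k(-K)}{\sigma'(K)}=(k+1)\Big(\frac k{k+1}\Big)^k\ge\frac{k+1}e>1.$$
So (12) gives $\Gamma_k\ge c/L$, while $\Psi_k\le k_0/L$. ∎

## E Proof of Theorem 4.1

Use the notation of Section A.1, and define
$$V(x)=\mathbb E\Big[\frac1\rho\log\Big(1+4\sigma'(z+\rho x)\sinh^2\frac{\rho\tau}2\Big)\Big],$$
where questions with $\rho=0$ contribute zero. For $S(y)=\log(1+e^y)$,
$$S(y+u)+S(y-u)-2S(y)=\log\big(1+4\sigma'(y)\sinh^2(u/2)\big).$$
Since $S'=\sigma$,
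$$V'(x)=P_1(\theta+x\mathbf 1+w)+P_1(\theta+x\mathbf 1-w)-2P_1(\theta+x\mathbf 1).$$
The three points have the same index, so $|V'|\le4\epsilon$ on $[-X,0]$.

For $|u|\le1$ we have $u^2\le4\sinh^2(u/2)\le1.1\,u^2$. Also $\log(1+y)\le y$ for $y\ge0$, and $\log(1+y)\ge7y/8$ for $0\le y\le1/4$. Hence $\frac78M_2\le V\le1.1\,M_2$. Because $M_2(-X)\le P_1(\theta-X\mathbf 1)$,
$$M_2(0)\le\tfrac87\big(1.1\,P_1(\theta-X\mathbf 1)+4X\epsilon\big).$$

Moving the base point from $\theta$ to $\theta+yw$, with $0\le y\le1$, multiplies $\sigma'(z)$ by at most $e^y$. Integrating (3) along this segment gives
$$|P_k(\theta+w)-P_k(\theta)|\le\tfrac12\sqrt{kM_2(0)}\int_0^1e^{y/2}dy=(\sqrt e-1)\sqrt{kM_2(0)}.$$
The theorem follows because $\frac87(\sqrt e-1)^2<\frac12$. ∎
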